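\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On the Approximability of the Adversarial\\ Convex Body Chasing Problem with Norm Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the adversarial convex body chasing game of Guan, Pan, Shishika and Tsiotras can be solved in high dimension, when movement is charged by a norm and there is no reachability constraint. The Opponent generates the bodies by walking for $T$ steps on a known graph with $n$ nodes. For strongly connected graphs, we prove that some memoryless strategy is within a factor $O(\log^2 n)$ of the min-max value, for every norm, dimension and horizon. Such a strategy can be computed in polynomial time. There are instances on which all memoryless strategies lose a factor $\Omega((\log n/\log\log n)^2)$. A small amount of memory improves the ratio to $O(\log n/\log\log n)$, in quasi-polynomial time. This order is optimal for quasi-polynomial algorithms, already in $\ell_1$, unless NP has subexponential-time algorithms. On arbitrary graphs the upper bounds hold with $nT$ in place of $n$. Running times refer to polytopes and efficiently computable norms, and allow an exponentially small additive error.
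\end{abstract}

\section{Introduction}

Friedman and Linial~\cite{FL} introduced convex body chasing (CBC), in which a Player must enter each of a sequence of convex subsets of $\R^d$ as it is revealed, and pays for the distance traveled. Performance is usually measured by the competitive ratio against the best trajectory in hindsight. A finite ratio in every dimension was first obtained in~\cite{BLLS}. It was lowered to $O(d)$ for the Euclidean norm in~\cite{AGGT}, and to $d$ for every norm in~\cite{Sellke}. Christianson~\cite{Chr} recently proved an $\Omega(d)$ lower bound for every norm. Competitive guarantees therefore always deteriorate with the dimension.

Guan, Pan, Shishika and Tsiotras~\cite{GPST} proposed another benchmark, motivated by high-dimensional problems and by dynamic Blotto games~\cite{dDAB}. In their adversarial CBC (aCBC) game the bodies come from a known finite collection. An Opponent selects them by walking on a known graph, and the Player minimizes its worst-case cost. They approximate the value by dynamic programming on a mesh whose size is exponential in $d$. Methods for finite metrical task systems meet the same obstacle. The algorithm of~\cite{CT} for Markov requests takes time polynomial in the number of Player states, and the competitive ratio of~\cite{BCLL} is the squared logarithm of that number. To our knowledge, no efficient algorithm for the aCBC game in general norms was known to have a polylogarithmic ratio independent of $d$.

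We show that, for norm costs without a reachability constraint, the achievable ratio is governed by the size $n$ of the Opponent's graph. For strongly connected graphs we prove the following.
(i)~Memoryless strategies lose at most a factor $O(\log^2 n)$, whatever the norm, dimension and horizon, and this is tight up to $(\log\log n)^2$.
(ii)~For polytopes and efficiently computable norms, ratio $O(\log^2 n)$ is achievable in polynomial time, and ratio $O(\log n/\log\log n)$ in quasi-polynomial time.
(iii)~In $\ell_1$, every constant ratio is NP-hard, and no quasi-polynomial algorithm has ratio $o(\log n/\log\log n)$ unless NP has subexponential-time algorithms.
The upper bounds extend to all graphs with $nT$ in place of $n$, where $T$ is the horizon. The approximation ratios also extend to speed limits with enough slack.

The main new tool is Lemma~\ref{lem:leaf}, which turns a strategy on the exponentially large tree of histories into a strategy on the graph. A related passage from trees to general spaces occurs in the work of Fefferman and Shvartsman~\cite{FS} on Lipschitz selections, with constants that depend on the dimension. The lower bound in (i) runs a construction of Bubeck, Coester and Rabani~\cite{BCR} backward in time.

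Section~\ref{sec:form} defines the game. Section~\ref{sec:memless} bounds the cost of memoryless strategies. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} lists what remains open. Proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

An instance consists of a horizon $T\ge1$, a directed graph $\G$ with $n\ge2$ nodes, and a set $\Q_t^{(i)}\subseteq\R^d$ for each time $t=0,\dots,T$ and each node $i$. Every node has an out-neighbor, and loops are allowed. The Opponent reveals a walk $i_0,\dots,i_T$ one node at a time. After seeing $i_t$, the Player picks $\x_t\in\Q_t^{(i_t)}$. The choice of $\x_0$ costs nothing.

\begin{assumption}\label{ass:convex}
Each $\Q_t^{(i)}$ is nonempty, compact and convex. Step $t$ costs $\norm{\x_t-\x_{t-1}}$, where $\norm{\cdot}$ is any norm on $\R^d$.
\end{assumption}

\begin{assumption}\label{ass:reach}
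There is no reachability constraint: every point of $\Q_t^{(i_t)}$ is an admissible choice of $\x_t$.
\end{assumption}

These are the movement rules of classical CBC; the model of~\cite{GPST} also permits other costs and reachability constraints. Both assumptions hold throughout, except that Section~\ref{sec:speed} relaxes the second.

The Player sees $i_0$ before acting, so each initial node defines a separate problem. Fix $i_0$. A \emph{history} is a walk $h=(i_0,\dots,i_t)$, and we say that it \emph{ends at} $(t,i_t)$. A pair $(t,i)$ is \emph{attainable} if some history ends there. The histories form a tree with root $o=(i_0)$. A \emph{strategy} $\x$ assigns a point $\x(h)\in\Q_t^{(i)}$ to each history ending at $(t,i)$. Its cost is
\[
C(\x)=\max_{(i_0,\dots,i_T)}\ \sum_{t=1}^T\norm{\x(i_0,\dots,i_t)-\x(i_0,\dots,i_{t-1})}.
\]
Let $V(i_0)=\min_\x C(\x)$, which is attained by compactness. Backward induction identifies $V(i_0)$ with the initial Player value of~\cite{GPST}. The value of the game is $C^*=\max_{i_0}V(i_0)$.

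\begin{problem}
For $\alpha$ as small as possible, efficiently compute for each $i_0$ a strategy of cost at most $\alpha V(i_0)$, together with a number between $C^*$ and $\alpha C^*$.
\end{problem}

Statements about running time use the following input model.

\begin{assumption}\label{ass:input}
The sets are rational polytopes, each listed by its inequalities. The norm can be evaluated in time polynomial in the length of its argument and the number of bits of precision. The input length is $L\ge nT$.
\end{assumption}

\section{Memoryless Strategies}\label{sec:memless}

\begin{definition}
For a fixed $i_0$, a strategy is \emph{memoryless} if $\x(h)$ depends only on the pair $(t,i)$ at which $h$ ends. Let $M(i_0)$ be the least cost of such a strategy, and let $M^*=\max_{i_0}M(i_0)$.
\end{definition}

A memoryless strategy marks one point in each body before play begins. Unlike the Markov policies of~\cite{GPST}, it ignores the Player's previous position.

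\subsection{Selecting Leaves of Nested Subtrees}

A \emph{subtree} of a rooted tree will mean a set of vertices that contains the root and is closed under taking parents. Its \emph{leaves} are its vertices with no child in the set. Put
\[
\alpha(N,T)=2e\bigl(1+\ln(N+2)\ln T\bigr).
\]

\begin{lemma}\label{lem:leaf}
Let $\x$ map the vertices of a finite tree with root $o$ into a normed space. Suppose that the image of every path descending from $o$ has length at most $D$. Let $\F$ be a family of at most $N$ subtrees. Then there are points
\[
\y_A\in\operatorname{conv}\{\x(h): h\text{ is a leaf of }A\},\qquad A\in\F,
\]
such that every chain $\{o\}=A_0\subseteq A_1\subseteq\dots\subseteq A_T$ in $\F$ satisfies
\[
\sum_{t=1}^T\norm{\y_{A_t}-\y_{A_{t-1}}}\le\alpha(N,T)\,D .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:leaf}.
\end{proof}

The size of the tree does not enter the bound. The proof sends a unit flow through each subtree according to a recursively defined $\ell_p$ norm with $p\approx\ln N$. The weights in this norm are a fixed point determined by the $N$ flows themselves, and a maximal inequality of Hardy--Littlewood type controls the change of flow. Regularized flows on trees are an established tool in online algorithms; see~\cite{BCLL} for entropic potentials and~\cite{CM} for power-type potentials.

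\subsection{Localization in Time}

Let $\x$ be an optimal strategy. Extend it to walks longer than $T$ by keeping the Player still after time $T$. Write $\tau(h)\le V(i_0)$ for the cost that $\x$ incurs along $h$. Given an integer $B$, \emph{block} $j$ consists of the times $jB\le t<(j+1)B$. On a strongly connected graph, the distant past can be replaced by one fixed history per block.

\begin{lemma}\label{lem:local}
Let $\G$ be strongly connected and $B\ge n^2$. There are histories $g_0=g_1=o,\,g_2,\dots$, each extending the previous one, such that $g_j$ ends at time $(j-1)B$ for $j\ge1$ and the following hold. Here $D_j$ is the maximum of $\tau(h)-\tau(g_j)$ over extensions $h$ of $g_j$ by at most $2B$ steps.
\begin{itemize}
\item[(a)] Every attainable pair $(t,i)$ with $t$ in block $j$ is the end of an extension of $g_j$.
\item[(b)] Suppose that, on every walk and for every $j$, a strategy stays within distance $D_j$ of $\x(g_j)$ during block $j$ and pays at most $\alpha D_j$ for steps inside that block. Then its cost is at most $(5\alpha+11)V(i_0)$.
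\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{The Cost of Memoryless Strategies}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:convex} and~\ref{ass:reach}, every initial node satisfies
\[
M(i_0)\le 2e\bigl(1+\ln(nT+3)\ln T\bigr)\,V(i_0).
\]
If $\G$ is strongly connected, then also $M(i_0)\le K(\log n)^2\,V(i_0)$ for an absolute constant $K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\section{Algorithmic Solution}\label{sec:alg}

\subsection{Strategies with Limited Memory}

We now let the Player remember a few past nodes, on a schedule like that of the logarithmic method~\cite{BS}. Fix integers $m\ge2$ and $k\ge0$, and put $B=m^k$. If $B\nmid t$, let $t^-=t-m^r$, where $m^r$ is the largest power of $m$ dividing $t$. Define
\[
S_t=\{t\}\quad\text{if }B\mid t,\qquad\qquad S_t=S_{t^-}\cup\{t\}\quad\text{otherwise}.
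\]
The map $t\mapsto t^-$ lowers the last nonzero base-$m$ digit by one, so $|S_t|\le1+k(m-1)$. If $B\nmid t$, iterating this map from $t-1$ reaches $t^-$. Hence $S_t\subseteq S_{t-1}\cup\{t\}$.

Let $M_{m,k}(i_0)$ be the least cost of a strategy whose position at time $t$ depends only on the \emph{memory state} $(t,(i_s)_{s\in S_t})$. The case $k=0$ gives the memoryless strategies.

\begin{theorem}\label{thm:memory}
Suppose Assumptions~\ref{ass:convex} and~\ref{ass:reach} hold and $k\ge1$. If $m^k>T$, then $M_{m,k}(i_0)\le2k\,V(i_0)$. If $\G$ is strongly connected and $m^k\ge n^2$, then $M_{m,k}(i_0)\le(10k+11)\,V(i_0)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:memory}.
\end{proof}

\subsection{The Convex Program}

A memory state and the Opponent's next node determine the next memory state. The states generated from $a_0=(0,i_0)$ thus form an acyclic graph, whose paths from $a_0$ correspond to histories. Write $\Q_a$ for the body requested in state $a$. Then $M_{m,k}(i_0)$ is the value of the convex program
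\begin{equation}\label{eq:program}
\min\ u_{a_0}\quad\text{subject to}\quad \y_a\in\Q_a,\quad u_a\ge0,\quad u_a\ge\norm{\y_a-\y_b}+u_b\ \text{ for every edge }a\to b .
\end{equation}
It has at most $(T+1)n^{1+k(m-1)}$ states. For $\ell_1$ and $\ell_\infty$ it is a linear program. In general it minimizes a convex function, evaluated by a longest-path computation, over a product of polytopes. The ellipsoid method~\cite{GLS} solves it to additive error $\varepsilon$ in time polynomial in its size and in $\log(1/\varepsilon)$.

\begin{algorithm}[ht]
\caption{Solve the Limited-Memory Game}\label{alg}
\KwIn{An aCBC instance and integers $m\ge2$, $k\ge0$}
For each initial node $i_0$, generate the graph of memory states\;
Solve~\eqref{eq:program} on each of these graphs\;
\Return the tables $(\y_a)$ and the largest of the $n$ objective values\;
\end{algorithm}

\begin{corollary}\label{cor:alg}
Suppose Assumptions~\ref{ass:convex}--\ref{ass:input} hold. Let $\bar n=n$ if $\G$ is strongly connected, and $\bar n=nT$ otherwise. Up to additive error $\varepsilon$, Algorithm~\ref{alg} achieves
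\begin{itemize}
\item[(a)] ratio $O(\log^2\bar n)$ in time $\mathrm{poly}(L,\log(1/\varepsilon))$;
\item[(b)] ratio $O(\log\bar n/\log\log\bar n)$ in time $n^{O(\log^2\bar n)}\,\mathrm{poly}(L,\log(1/\varepsilon))$.
\end{itemize}
For $\ell_1$ and $\ell_\infty$ there is no additive error.
\end{corollary}
\begin{proof}
For (a), take $k=0$ and use Theorem~\ref{thm:main}. This also covers (b) for bounded $\bar n$. For larger $\bar n$, take $m=\lceil\log\bar n\rceil$ and $k=\lceil2\log\bar n/\log m\rceil$ in Theorem~\ref{thm:memory}.
\end{proof}

The optimal strategy and the fixed point behind Lemma~\ref{lem:leaf} appear only in the analysis. The algorithm computes neither.

\subsection{Speed Limits}\label{sec:speed}

The examples in~\cite{GPST} restrict each step to a ball. We can accommodate balls of the cost norm when there is enough slack.

\begin{proposition}\label{prop:speed}
Let $\rho>0$. Suppose that, for every edge $(i,j)$ and every $t\ge1$, each point of $\Q_{t-1}^{(i)}$ is within distance $\rho/3$ of $\Q_t^{(j)}$. Then any strategy can be converted online into one with $\norm{\x_t-\x_{t-1}}\le\rho$ for all $t$ and at most three times the cost. The conversion uses one projection onto a body per step.
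\end{proposition}
\begin{proof}
See Appendix~\ref{app:speed}.
\end{proof}

A speed limit cannot lower the value. The ratios above therefore hold for these games with an extra factor $3$.

\section{Lower Bounds}\label{sec:lower}

The exponent $2$ in Theorem~\ref{thm:main} cannot be reduced. The examples use the cost of transporting a divisible resource over a graph, which is the natural norm for Blotto games.

\begin{theorem}\label{thm:gap}
There is $c>0$ such that, for all large $n$, some instance with a transportation norm and a strongly connected graph of at most $n$ nodes satisfies
\[
M^*\ge c\Bigl(\frac{\log n}{\log\log n}\Bigr)^2C^*>0 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

The next result applies to all algorithms and matches Corollary~\ref{cor:alg}(b).

\begin{theorem}\label{thm:hard}
Consider instances satisfying Assumptions~\ref{ass:convex}--\ref{ass:input} with the $\ell_1$ norm, a strongly connected graph, and $T\le n$.
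\begin{itemize}
\item[(a)] For every constant $\alpha$, approximating $C^*$ within a factor $\alpha$ is NP-hard.
\item[(b)] Unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{L^\delta})$, no algorithm running in time $2^{(\log L)^{O(1)}}$ approximates $C^*$ within a factor $o(\log n/\log\log n)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\begin{remark}\label{rem:layer}
Both proofs build \emph{layered} instances. The nodes form layers $0,\dots,T$, edges join consecutive layers, and each node carries one set and lies on a path from layer $0$ to layer $T$. Adding all edges from layer $T$ to layer $0$ makes the graph strongly connected. Let a node of layer $t$ request its set at time $t$, and $\{0\}$ at other times. Walks starting outside layer $0$ then cost nothing, so $C^*$ and $M^*$ are unchanged.
\end{remark}

\begin{remark}
The bodies in~\cite{GPST} have nonempty interior, and both theorems survive this requirement. Enlarging each body by Hausdorff distance at most $\eta$ changes $C^*$ and $M^*$ by at most $2T\eta$. For rational polytopes it suffices to relax the inequalities by an amount of polynomial bit length.
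\end{remark}

\section{Conclusion}\label{sec:concl}

For norm costs without reachability constraints, the min-max value of the aCBC game can be approximated efficiently with no loss in the dimension. On strongly connected graphs there is no loss in the horizon either. In that case the worst-case price of memoryless play is $(\log n)^{2-o(1)}$. The best quasi-polynomial ratio over all norms is $\Theta(\log n/\log\log n)$, under the hypothesis of Theorem~\ref{thm:hard}(b).

We have not determined whether polynomial time suffices for the latter ratio, or whether the horizon can be removed on graphs that are not strongly connected. General costs and reachability constraints also remain outside our analysis.

\appendix

\section{Proof of Lemma~\ref{lem:leaf}}\label{app:leaf}

Let $H$ be the tree, $p=\ln(N+2)>1$ and $\sigma=1-1/p$. Given weights $w_h>0$ and a subtree $A$, define upward from the leaves, for $h\in A$,
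\[
a_A(h)=\Bigl(\sum_{g\text{ child of }h}b_A(g)^p\Bigr)^{1/p},\qquad b_A(h)=w_h+a_A(h),
\]
with $a_A=b_A=0$ outside $A$. Put $\Psi_A=b_A(o)$. Define a flow by $\nu_A(o)=1$ and
\[
\nu_A(g)=\nu_A(h)\bigl(b_A(g)/a_A(h)\bigr)^p\qquad\text{for each child }g\in A\text{ of }h,
\]
with $\nu_A=0$ outside $A$. On the leaves of $A$, $\nu_A$ is a probability distribution, and $\nu_A(h)$ is the mass of the leaves at or below $h$. It is positive on $A$ and depends continuously on $w$. Lemma~\ref{lem:flow} below gives the two properties that we need.

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
For $h\ne o$, let $\Delta\x(h)$ be $\x(h)$ minus the value of $\x$ at the parent of $h$. Choose lengths $\ell_h>0$ for all $h\in H$, with $\ell_h\ge\norm{\Delta\x(h)}$ for $h\neq o$. Their sum along any path from the root can be made at most $D+\varepsilon$. The points $\y_A$ range over compact sets, so it suffices to prove the bound with $D+\varepsilon$ and let $\varepsilon\to0$. We write $D$ for $D+\varepsilon$. Averaging over the leaves of $A$ gives
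\begin{equation}\label{eq:depth}
\sum_h\ell_h\nu_A(h)\le D .
\end{equation}

\emph{Choice of weights.} Let $\eta=\min\{1,D/\sum_h\ell_h\}$. For $\pi\in[\eta,1]^H$, use the weights $w_h=\ell_h\pi_h^{1/p}$ and set
\[
\Phi(\pi)_h=\max\Bigl\{\eta,\ \max_{A\in\F}\nu_A(h)\Bigr\}.
\]
This is a continuous map of $[\eta,1]^H$ into itself. By Brouwer's theorem it has a fixed point $\pi$, which we use from now on. Then $\pi_h\ge\nu_A(h)$ for all $A\in\F$, and~\eqref{eq:depth} gives $\sum_h\ell_h\pi_h\le(N+1)D$. By Lemma~\ref{lem:flow}(a) and H\"older's inequality,
\begin{equation}\label{eq:psi}
\Psi_A=\sum_h\ell_h\pi_h^{1/p}\nu_A(h)^\sigma\le\bigl((N+1)D\bigr)^{1/p}D^\sigma\le eD .
\end{equation}

\emph{Choice of points.} Let
\[
\y_A=\sum_{h\text{ leaf of }A}\nu_A(h)\,\x(h)=\x(o)+\sum_{h\ne o}\nu_A(h)\,\Delta\x(h).
\]
Take a chain as in the statement, and write $\nu_t=\nu_{A_t}$ and $\Psi_t=\Psi_{A_t}$. For $h\in A_t$ we have $\ell_h\le w_h\nu_t(h)^{-1/p}$, because $\pi_h\ge\nu_t(h)$. Lemma~\ref{lem:flow}(b) and~\eqref{eq:psi} give
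\[
\sum_{t=1}^T\sum_h\ell_h\bigl(\nu_t(h)-\nu_{t-1}(h)\bigr)^+\le\sum_{t=1}^T\Bigl(\frac{\Psi_t}{T}+p(\Psi_t-\Psi_{t-1})\ln T\Bigr)\le eD(1+p\ln T).
\]
For each $h$ we have $\nu_T(h)\ge\nu_0(h)$, so the total decrease of $\nu_t(h)$ is at most its total increase. Therefore
\[
\sum_t\norm{\y_{A_t}-\y_{A_{t-1}}}\le\sum_t\sum_h\ell_h|\nu_t(h)-\nu_{t-1}(h)|\le2eD(1+p\ln T).\qedhere
\]
\end{proof}

\subsection{Supporting Result for Lemma~\ref{lem:leaf}}

\begin{lemma}\label{lem:flow}
For any positive weights, subtrees $A\subseteq A'$ and $T\ge1$:
\begin{itemize}
\item[(a)] $\Psi_A=\sum_hw_h\nu_A(h)^\sigma$;
\item[(b)] $\displaystyle\sum_{h\in A'}w_h\,\nu_{A'}(h)^{-1/p}\bigl(\nu_{A'}(h)-\nu_A(h)\bigr)^+\le\frac{\Psi_{A'}}T+p(\Psi_{A'}-\Psi_A)\ln T$.
\end{itemize}
\end{lemma}

\begin{proof}
Drop the subscript $A$, and mark the quantities of $A'$ with a prime.

(a) Put $\mu(h)=w_h\nu(h)^\sigma$ and $Y(h)=b(h)\nu(h)^\sigma$. For a child $g\in A$ of $h$, the identity $p\sigma=p-1$ gives
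\begin{equation}\label{eq:child}
Y(g)=\nu(h)^\sigma a(h)\bigl(b(g)/a(h)\bigr)^p .
\end{equation}
Summing over the children yields $Y(h)=\mu(h)+\sum_gY(g)$. Hence $Y(h)$ is the total $\mu$-mass of $h$ and its descendants. Taking $h=o$ proves (a).

(b) Induction from the leaves gives $a\le a'$ and $b\le b'$. For $h\in A'$, define
\[
\theta(h)=1-\bigl(b(h)/b'(h)\bigr)^p\in[0,1],\qquad Z(h)=\theta(h)Y'(h).
\]

\emph{Step 1: $\nu'(h)-\nu(h)\le\theta(h)\nu'(h)$.} If $h\notin A$, then $\theta(h)=1$ and the claim is clear. If $h\in A$, regrouping the product that defines the flow gives
\[
\nu(h)=\Bigl(\frac{b(h)}{\Psi}\Bigr)^p\prod_{f\text{ proper ancestor of }h}\Bigl(1+\frac{w_f}{a(f)}\Bigr)^p ,
\]
and likewise for $\nu'$. Since $\Psi\le\Psi'$ and $a\le a'$, we get $\nu(h)/\nu'(h)\ge(b(h)/b'(h))^p$.

\emph{Step 2: $\sum_gZ(g)\le Z(h)$, the sum being over the children of $h$ in $A'$.} This is clear if $h$ is a leaf of $A'$. If $h\notin A$, then $Z=Y'$ at $h$ and at its children, and the claim follows from the proof of (a). Otherwise let $\delta=a'(h)-a(h)=b'(h)-b(h)$, and put $\varphi(s)=s\bigl(1-(1-\delta/s)^p\bigr)$ for positive $s\ge\delta$. Applying~\eqref{eq:child} to $A'$,
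\[
\sum_gZ(g)=\nu'(h)^\sigma a'(h)\sum_g\frac{b'(g)^p-b(g)^p}{a'(h)^p}=\nu'(h)^\sigma\varphi(a'(h)),
\]
whereas $Z(h)=\nu'(h)^\sigma\varphi(b'(h))$. The function $u\mapsto1-(1-u)^p$ is concave on $[0,1]$ and vanishes at $0$, so $\varphi$ is nondecreasing. Since $a'(h)\le b'(h)$, the claim follows.

\emph{Step 3: a maximal inequality.} For $s\in(0,1)$, let $E_s=\{h\in A':\theta(h)>s\}$. Let $E_s^*$ consist of the vertices of $E_s$ with no proper ancestor in $E_s$. This is an antichain, so Step 2 gives
\[
\mu'(E_s)\le\sum_{h\in E_s^*}Y'(h)\le\frac1s\sum_{h\in E_s^*}Z(h)\le\frac{Z(o)}s .
\]
Also $\mu'(E_s)\le\Psi'$. By Step 1, the left side of (b) is at most
\[
\sum_{h\in A'}\mu'(h)\theta(h)=\int_0^1\mu'(E_s)\,ds\le\frac{\Psi'}T+\int_{1/T}^1\frac{Z(o)}s\,ds .
\]
Finally, $Z(o)=\Psi'\bigl(1-(\Psi/\Psi')^p\bigr)\le p(\Psi'-\Psi)$ by Bernoulli's inequality.
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

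\begin{proof}
Write $V=V(i_0)$. For $j\ge1$ we construct $g_j$ together with a $B$-step extension $f_j$, starting from $g_1=o$ and any $f_1$. Let $a_j=\tau(f_j)-\tau(g_j)$.
\begin{itemize}
\item If $D_j\le2a_j$, let $g_{j+1}=f_j$, and let $f_{j+1}$ be any $B$-step extension of it.
\item If $D_j>2a_j$, let $f_{j+1}$ be a $2B$-step extension of $g_j$ attaining $D_j$, and obtain $g_{j+1}$ by deleting its last $B$ steps.
\end{itemize}
Neither $\tau(g_j)$ nor $\tau(f_j)$ decreases. In the first case $\tau(g_j)$ grows by $a_j\ge D_j/2$. In the second case $\tau(f_j)$ grows by $D_j-a_j\ge D_j/2$. Both lie in $[0,V]$, so $\sum_{j\ge1}D_j\le4V$. Since $D_0\le V$, we have $\sum_{j\ge0}D_j\le5V$.

(b) Steps inside blocks cost at most $5\alpha V$ in total. The step from block $j-1$ to block $j$ costs at most $D_{j-1}+\tau(g_j)-\tau(g_{j-1})+D_j$. These bounds sum to at most $11V$.

(a) This is clear for $j\le1$. For $j\ge2$, let $g_j$ end at $(s,u)$, so that $t-s\ge n^2$. Let $R_r(v)$ be the set of endpoints of $r$-step walks from $v$, and let $c\le n$ be the length of a cycle through $u$. The sets $R_0(u)\subseteq R_c(u)\subseteq R_{2c}(u)\subseteq\cdots$ each determine the next, so they are constant from $R_{(n-1)c}(u)$ on. Hence $R_{r+c}(u)=R_r(u)$ for $r\ge n^2$.

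Extend $g_j$ to a closed walk, of length $\lambda$ say. Traversing it $c$ times and omitting the first $s$ steps gives a walk from $u$ to $i_0$ of length $c\lambda-s$. Thus $R_t(i_0)\subseteq R_{t-s+c\lambda}(u)=R_{t-s}(u)$, which is (a).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Consider an optimal strategy $\x$ on the tree of histories. For each attainable $(t,i)$, let $A_{t,i}$ consist of the histories ending at $(t,i)$ and their prefixes. There are at most $nT+1$ such subtrees. Apply Lemma~\ref{lem:leaf} with $D=V(i_0)$, and play $\y_{A_{t,i}}$ at $(t,i)$.

All leaves of $A_{t,i}$ end at $(t,i)$, so this point lies in $\Q_t^{(i)}$ by convexity. If $(i,j)$ is an edge, then $A_{t,i}\subseteq A_{t+1,j}$. Every walk therefore gives a chain starting at $\{o\}$, and costs at most $\alpha(nT+1,T)V(i_0)$.

Now let $\G$ be strongly connected, and apply Lemma~\ref{lem:local} with $B=n^2$. For block $j$, repeat the construction on the tree of extensions of $g_j$ by at most $2B$ steps, rooted at $g_j$, with $D=D_j$ and $N=2nB+1$. By Lemma~\ref{lem:local}(a), this assigns a feasible point to every attainable pair in the block with $t\le T$. That point is a convex combination of points within distance $D_j$ of $\x(g_j)$.

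Again by (a), the part of any walk inside block $j$ can be preceded by a walk from the end of $g_j$. It is thus part of a chain of length at most $2B$ that starts at $\{g_j\}$, and costs at most $\alpha(2n^3+1,2n^2)D_j$. This factor is $O(\log^2n)$, and Lemma~\ref{lem:local}(b) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

\begin{proof}
Let $\x$ be optimal. Write $g\oplus(t,i)$ for the extension of $g$ ending at $(t,i)$ that has the \emph{largest} value of $\tau$, with ties broken by a fixed rule. If $B>T$, only block $0$ occurs; put $g_0=o$ and $D_0=V(i_0)$. In the strongly connected case, take $g_j$ and $D_j$ from Lemma~\ref{lem:local}.

Given the Opponent's walk, define
\[
h_t=g_j\oplus(t,i_t)\quad\text{if }t=jB,\qquad\qquad h_t=h_{t^-}\oplus(t,i_t)\quad\text{otherwise},
\]
and play $\x(h_t)$. The first extension is trivial for $j=0$ and exists by Lemma~\ref{lem:local}(a) for $j\ge1$. The second exists because of the actual walk. The history $h_t$ ends at $(t,i_t)$ and depends only on $(i_s)_{s\in S_t}$. During block $j$ it extends $g_j$ by at most $2B$ steps, so
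\[
\norm{\x(h_t)-\x(g_j)}\le\tau(h_t)-\tau(g_j)\le D_j .
\]

Suppose $B\nmid t$. Iterating $s\mapsto s^-$ from $t-1$ reaches $t^-$, so $h_{t-1}$ extends $h_{t^-}$. Hence $h_{t-1}$ followed by $i_t$ is a candidate in the definition of $h_t$, and $\tau(h_t)\ge\tau(h_{t-1})$. The triangle inequality through $\x(h_{t^-})$ now gives
\[
\norm{\x(h_t)-\x(h_{t-1})}\le2\bigl(\tau(h_t)-\tau(h_{t^-})\bigr).
\]
For each $r\in\{0,\dots,k-1\}$, the intervals $(t^-,t]$ of length $m^r$ are disjoint, and $t^-$ lies in the same block as $t$. Since $\tau(h_t)$ is nondecreasing on each block, the steps inside block $j$ cost at most $2kD_j$. This proves the first claim, and Lemma~\ref{lem:local}(b) gives the second.
\end{proof}

\section{Proof of Proposition~\ref{prop:speed}}\label{app:speed}

\begin{proof}
Let $\y_t$ be the positions of the given strategy. Put $\x_0=\y_0$, and write $r_t=\norm{\x_{t-1}-\y_t}$ and $e_t=\norm{\x_t-\y_t}$.

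If $r_t\le\rho$, let $\x_t=\y_t$. Otherwise let $\z$ be a point of $\Q_t^{(i_t)}$ nearest to $\x_{t-1}$. Then $\norm{\z-\x_{t-1}}\le\rho/3$, so $\norm{\z-\y_t}>2\rho/3$. Let $\x_t$ be the point of the segment $[\z,\y_t]$ at distance $2\rho/3$ from $\z$. This step is feasible, has length at most $\rho$, and gives $e_t\le r_t-\rho/3$.

In both cases
\[
\norm{\x_t-\x_{t-1}}\le3(r_t-e_t)\le3\bigl(\norm{\y_t-\y_{t-1}}+e_{t-1}-e_t\bigr).
\]
Summing over $t$ and using $e_0=0$ proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

The graphs, the request process and the argument of Lemma~\ref{lem:bcr} are due to~\cite[Section~3]{BCR}. We reproduce them because we need to count the states of the process. Define
\[
c_0=\Lambda_0=1,\qquad m_k=\lceil c_k\rceil,\qquad c_{k+1}=c_k\Bigl(1+\frac1{12\sqrt{m_k}}\Bigr),\qquad\Lambda_{k+1}=3m_k\Lambda_k .
\]
Then $c_{k+1}-c_k=\Theta(\sqrt{c_k})$, so $c_k=\Theta(k^2)$.

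The graph $\Gamma_0$ is a unit edge with terminals $s,s'$. The graph $\Gamma_{k+1}$ joins $s$ to $s'$ by two parallel \emph{sides}, each consisting of $3m_k$ copies of $\Gamma_k$ in series. The \emph{height} of a vertex is its distance from $s$, so $s'$ has height $\Lambda_k$ in $\Gamma_k$. Each copy is isometrically embedded, because any path between its terminals must cover their difference in height.

The random request sequence $P_0$ is $\{s\},\{s'\}$. The sequence $P_{k+1}$ consists of rounds, each using an independent run of $P_k$. The \emph{tip} of a side is the upper terminal of the last copy used on it.
\begin{enumerate}
\item For $m_k$ rounds, perform the same run on the next copy of both sides, and request the unions.
\item For $m_k$ rounds, choose a side by a fair coin and perform a run on its next copy. Add the other side's tip to every request.
\item Choose the side with the lower tip, breaking ties in a fixed way. Perform a run on each of its remaining copies.
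\end{enumerate}
The sequence starts with $\{s\}$ and ends with $\{s'\}$. The first request of a round is contained in the last request of the previous round. By induction on $k$:
\begin{itemize}
\item[$(*)$] For each vertex $v$ of a request other than the first, the previous request contains a vertex $u$ with $\operatorname{dist}(u,v)=\operatorname{height}(v)-\operatorname{height}(u)$.
\end{itemize}

The process $P_0$ has two states. A state of $P_{k+1}$ consists of the state of the current run and a description of the round. In the three stages, this description is respectively the round number; the two tips and the chosen side; and the side and the copy. There are at most $m_k+2m_k^2+4m_k\le7m_k^2$ descriptions. Hence $P_k$ has $N_k\le e^{O(k\log k)}$ states. The state determines the request, is never repeated, and depends only on coins already tossed.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
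Append to $P_k$ an absorbing state with request $\{s'\}$. Put $T=N_k$, and let $X_0,\dots,X_T$ be the resulting states. Then $X_T$ is always the absorbing state.

Layer $t$ of our instance consists of the possible values of $X_{T-t}$, and the edges reverse the possible transitions. There are at most $(N_k+1)^2$ nodes. The body of a node is the set of probability distributions on its request. The cost is the transportation distance on $\Gamma_k$. After subtracting the point mass at $s$, this is a norm on the signed measures of total mass zero.

By $(*)$, the Player can start with a point mass at $s'$ and always move it downward along shortest paths. Every play begins at $s'$ and ends at $s$, so $C^*=\Lambda_k$.

Now fix a memoryless strategy, and let $\mu_r$ be the distribution it assigns to the node $X_r$ of layer $T-r$. Define a randomized online algorithm for $P_k$ as follows. On seeing $X_r$, it moves according to an optimal coupling of $\mu_{r-1}$ and $\mu_r$. Conditionally on $X_0,\dots,X_r$, its position has law $\mu_r$. Its expected cost therefore equals the expected cost of the memoryless strategy on the walk $X_T,\dots,X_0$. Lemma~\ref{lem:bcr} gives $M^*\ge c_k\Lambda_k$.

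Take the largest $k$ with $(N_k+1)^2\le n$. Then $k=\Omega(\log n/\log\log n)$, and Remark~\ref{rem:layer} completes the proof.
\end{proof}

\subsection{Supporting Result for Theorem~\ref{thm:gap}}

\begin{lemma}[after~\cite{BCR}]\label{lem:bcr}
Consider a randomized online algorithm on $\Gamma_k$ that starts at $s$, observes the states of $P_k$, and moves into each request. Allow it to quit at any moment for a fee of $2c_k\Lambda_k$. Its expected cost is at least $c_k\Lambda_k$.
\end{lemma}

\begin{proof}
The case $k=0$ is clear. Assume the claim for $k$, and consider $P_{k+1}$. Write $m=m_k$ and $\lambda=c_k\Lambda_k$.

Charge each round with the movement made during it. If the algorithm quits, charge another $2\lambda$ to the current round and $\lambda$ to each later round. There are at most $4m$ rounds, and the fee is at least $6m\lambda$. So the charges do not exceed the cost.

Condition on the past at the start of a round. If the algorithm has already quit, the charge is $\lambda$. Otherwise we apply the inductive hypothesis.
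\begin{itemize}
\item In stage 1, folding one side onto the other does not increase distances and yields an algorithm for $P_k$. The expected charge is at least $\lambda$.
\item In stage 2, the algorithm is at a tip, and its side is chosen with probability $1/2$. All requested vertices have heights in $[m\Lambda_k,2m\Lambda_k]$, so changing sides costs at least $2m\Lambda_k\ge2\lambda$. We may count such a change as quitting the run. The expected charge is at least $\lambda/2$.
\item In stage 3, the first request is the lower terminal of the copy. The expected charge is at least $\lambda$.
\end{itemize}
Let $W$ be the difference between the numbers of heads and tails in stage 2. Stage 3 has $(3m+|W|)/2$ rounds. By H\"older's inequality,
\[
\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}\ge\sqrt{m/3}\ge\sqrt m/2 .
\]
The expected total charge is thus at least $(3m+\sqrt m/4)\lambda=c_{k+1}\Lambda_{k+1}$.
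\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following result of Feige~\cite{Feige}. Consider 3CNF formulas with $m$ variables and $q=5m/3$ clauses, in which each variable occurs in exactly five clauses. For some rational $\gamma\in(0,1/2]$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most $(1-\gamma)q$ clauses.

For $z\in[0,1]^m$, give the literals of variable $a$ the values $z_a$ and $1-z_a$. Let $f(z)$ be the sum over clauses of the largest literal value. At Boolean points $f$ counts satisfied clauses, and $|f(z)-f(z')|\le5\norm{z-z'}_1$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a formula and an integer $k\ge1$.

\emph{The graph.} Identify the words of length at most $k$ over $\{1,\dots,m\}$ with the vertices of the complete $m$-ary tree of depth $k$. List them in depth-first post-order as $u_0,\dots,u_T$, and write $t(u)$ for the position of $u$. Thus $T\le2m^k$.

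Layer $t$ consists of the pairs $(u_t,\beta)$ with $\beta\in\{0,1\}^{|u_t|}$. We read $\beta$ as a labeling by bits of the non-root vertices on the path to $u_t$. Nodes in consecutive layers are adjacent if their labelings agree on shared vertices. A vertex and its descendants are consecutive in post-order. Hence the full walks correspond exactly to the labelings of all non-root vertices. The number of nodes satisfies $m^k\le T\le n\le2(2m)^k$.

\emph{The bodies.} A position consists of a probability vector $\x_w$ on $\{0,1\}^k$ for each leaf $w$, and a number $\xi_C\in[0,1/q]$ for each clause $C$. The body of $(u,\beta)$, where $|u|=j$, imposes two more conditions.
\begin{itemize}
\item[(i)] For each leaf $w$ at or below $u$, the vector $\x_w$ is supported on strings that begin with $\beta$.
\item[(ii)] If $j<k$, let $z_a$ be the average, over the leaves $w$ at or below the child $ua$, of the $\x_w$-probability that bit $j+1$ equals $1$. Require $q\xi_C$ to be at least the value at $z$ of each literal of $C$, and require $\sum_C\xi_C\le1-\gamma$.
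\end{itemize}
Numbers $\xi_C$ satisfying (ii) exist exactly when $f(z)\le(1-\gamma)q$. The body is nonempty, since a uniform bit $j+1$ gives $f(z)=q/2$. All conditions are linear, and the instance can be written in time $(2m)^{O(k)}$. Remark~\ref{rem:layer} makes the graph strongly connected.

\emph{Formulas far from satisfiable.} When $(w,\beta)$ is requested for a leaf $w$, the Player sets $\x_w$ to the point mass at $\beta$. It changes $\x_w$ at no other time. Then (i) holds at every step. The vector $z$ in (ii) is Boolean, so suitable $\xi_C$ exist. The vectors $\x_w$ move at most $2m^k$ in total, and $\xi$ moves at most $1$ per step. Hence $C^*\le4m^k$.

\emph{Satisfiable formulas.} Let $z^*$ be a satisfying assignment. The Opponent labels every vertex $ua$ with $z_a^*$. Consider any feasible trajectory $\x(t)$, and a vertex $u$ of depth $j<k$.

At time $t(ua)$, condition (i) forces bit $j+1$ to equal $z_a^*$ at every leaf at or below $ua$. At time $t(u)$, condition (ii) gives $f(z)\le f(z^*)-\gamma q$, so $\norm{z-z^*}_1\ge\gamma m/3$. Each child of $u$ has $m^{k-j-1}$ leaves at or below it. Therefore
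\[
\sum_{a=1}^m\ \sum_{w\text{ at or below }ua}\norm{\x_w(t(u))-\x_w(t(ua))}_1\ge\frac{\gamma\,m^{k-j}}3 .
\]
Sum this over all internal vertices $u$. For a fixed leaf $w$, the intervals $(t(ua),t(u)]$ along its path to the root are disjoint. So the sum of the left sides is at most the total movement. There are $m^j$ vertices of each depth $j$, and we obtain $C^*\ge\gamma km^k/3$.

\emph{Parameters.} The two cases differ by a factor $\gamma k/12$. A large constant $k$ proves (a).

For (b), suppose that an algorithm runs in time $2^{(\log L)^c}$, with $c\ge1$, and has ratio $o(\log n/\log\log n)$. Fix $\delta>0$ and take $k=\lceil m^\delta\rceil$. Then $\log n=\Theta(k\log m)$ and $\log\log n=\Theta_\delta(\log m)$, so the ratio is $o(k)$. For large $m$, the algorithm separates the two cases in time $2^{O((m^\delta\log m)^c)}$. Every NP problem reduces to the gap problem with polynomial blow-up, and $\delta$ is arbitrary. Hence $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{L^\delta})$.
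\end{proof}

\end{document}
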